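# Qualitative MDPs and POMDPs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Bonet and Pearl on decision processes whose probabilities and costs are series in an infinitesimal. Two of its assertions are false: the DP operator need not be a contraction in norm, and Value Iteration can converge to a wrong answer. We give a short direct proof of the others. The Bellman equation has a unique solution, and its greedy policy is optimal, even among non-stationary policies. We also prove corrected forms of the two false assertions.

## 1 Introduction

An agent often has to plan knowing only the orders of magnitude of its probabilities and costs. Bonet and Pearl [5], building on Wilson's calculus [14], represent such quantities by series in an infinitesimal $\varepsilon$. Their main theorem is stated for qualitative MDPs (Theorem 3 and Corollary 4 of [5]) and for qualitative POMDPs specified by kappa rankings (Theorem 5 and Corollary 6 of [5]). For a discount factor $\alpha<1$, it asserts that:

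(a) the DP operator is a contraction in one of a family of norms $\|\cdot\|_\rho$,

(b) the Bellman equation has a unique solution $J^*$,

(c) Value Iteration finds $J^*$, and

(d) a policy greedy for $J^*$ is best among the stationary policies.

**The theorem cannot be proved as printed, because (a) and (c) are false.** Example 1 below refutes both with two states.

This paper makes three contributions. (*i*) It proves (b) and (d) under the original hypotheses, by one argument for both models that uses no fixed-point theorem and no result of standard MDP theory. (*ii*) The same argument extends (d) to all policies, a question left open in [5]. (*iii*) It repairs the false assertions: (a) holds when distance is measured in the order of the series, and (c) holds after a change in how controls are compared.

Sect. 2 explains why the standard argument does not carry over, and Sect. 3 gives the facts about series that replace it. The main proof is in Sect. 4, and Sect. 5 applies it to POMDPs. Sect. 6, on which nothing else depends, repairs Value Iteration. Related work and a summary come last.

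## 2 Standard MDPs and POMDPs

The usual treatment of a discounted MDP, or of a POMDP viewed as an MDP over beliefs, has two steps [2]. One obtains $J^*$ as the fixed point of a contraction. One then compares $J^*$ with the cost of a policy by passing to the limit in a finite-horizon inequality. These steps rely on two properties of the reals:

(R1) if $0\le s\le t$, then $|s|\le|t|$, and

(R2) a limit of non-negative numbers is non-negative.

Both fail for series, with the norm in place of the absolute value. We have $0<\varepsilon<1/n$ for every $n$, although the norm of $\varepsilon$ is a fixed positive number. Likewise, the positive series $1/n-\varepsilon$ converge to $-\varepsilon$. Our proof uses neither property for series.

## 3 Foundations

### 3.1 Series and Norms

A *series* is an expression $s=\sum_k[s]_k\varepsilon^k$ with real coefficients and finitely many negative powers. It is a *power series* if it has no negative powers. Its *order* $s^\circ$ is the least $k$ with $[s]_k\ne0$, and $0^\circ\doteq\infty$. For $\rho\ge1$, let

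$$\|s\|_\rho\doteq\sum_k|[s]_k|\,\rho^{-k}.$$

We drop the subscript when $\rho$ is fixed. The triangle inequality gives $\|st\|\le\|s\|\,\|t\|$, and each coefficient is continuous in the norm. The power series of finite norm form a weighted $\ell^1$ space, so they are complete.

A series-valued function $f$ is *bounded* if $\|f\|\doteq\sup_x\|f(x)\|<\infty$. As in the normed spaces of [5], solutions of the Bellman equation are sought among bounded functions.

Let $\mathcal Q$ be the set of rational functions of $\varepsilon$ with rational coefficients. Their expansions converge in a punctured disc about $0$, so each has finite norm for all large $\rho$.

### 3.2 The Linear Order

A nonzero series is *positive* if its first nonzero coefficient is positive. This is the order used in [5], and it is compatible with sums and products.

**Lemma 1** *In the space of power series of finite norm,*

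*(a) every nonempty compact set has a least element, and*

*(b) every convergent sum of non-negative terms is non-negative.*

*Proof:* For (a), call the set $C_{-1}$, and let $C_k$ be the set of minimizers of $[s]_k$ on $C_{k-1}$. These sets are nonempty, compact and nested, so they share a point $s$. If $s'\in C_{-1}$ first differs from $s$ at coefficient $k$, then $s'\in C_{k-1}$, and hence $[s']_k>[s]_k$.

For (b), we may assume that some term is nonzero. Let $k$ be the least order of a term. All terms vanish below $k$, all have non-negative $k$th coefficient, and at least one has positive $k$th coefficient. So the sum is positive. □

### 3.3 Qualitative Probabilities and Kappa Rankings

A *qualitative probability* on a finite set $\Omega$ is a family of series $P(\omega)\ge0$ that sum to $1$ and have finite norm for some $\rho$. Each $P(\omega)$ lies between $0$ and $1$, so it is a power series. The constant terms form an ordinary probability distribution, and dominated convergence gives

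$$\sum_\omega\|P(\omega)\|_\rho\to1\quad\text{as }\rho\to\infty.\tag{1}$$

A *kappa ranking* is a map $\kappa:\Omega\to\{0,1,\dots,\infty\}$ with minimum $0$. Let $0=r_0<\dots<r_m$ be its finite values, and put $w_0\doteq1$ and $w_j\doteq w_0+\dots+w_{j-1}$. The embedding $\zeta_\kappa$ of [5] is zero on points of infinite rank, and divides the mass

$$M_j\doteq w_j\Big(\varepsilon^{r_j}-\sum_{l>j}\varepsilon^{r_l}\Big)\tag{2}$$

equally among the points of rank $r_j$.

**Lemma 2** *$\zeta_\kappa$ is a qualitative probability, $\zeta_\kappa(\omega)^\circ=\kappa(\omega)$, and $\sum_\omega\|\zeta_\kappa(\omega)\|_\rho\le1+|\Omega|2^{|\Omega|}/\rho$.*

*Proof:* Each $M_j$ is positive and has order $r_j$. In $\sum_jM_j$, the constant term is $1$, and for $l>0$ the coefficient of $\varepsilon^{r_l}$ is $w_l-\sum_{j<l}w_j=0$. The absolute values of all the coefficients of all the $M_j$ total at most $(m+1)\sum_jw_j=(m+1)2^m$. Apart from the constant term $1$, each has weight at most $1/\rho$ in the norm. □

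## 4 Qualitative MDPs

To cover both models at once, we allow infinitely many states. Fix $\alpha\in[0,1)$ and $\rho\ge1$. A *qualitative process* is given by:

(G1) a set $X$ of states, with a finite nonempty set $U(x)$ of controls at each $x$,

(G2) a finite set $O$ of outcomes, where control $u$ at $x$ produces outcome $o$ with qualitative probability $P_{x,u}(o)$ and then leads to a state $x_u^o$,

(G3) a bounded cost function $g(x,u)$ whose values are power series, and

(G4) a number $\gamma\in(0,1)$ such that $\alpha\sum_o\|P_{x,u}(o)\|\le\gamma$ for all $x,u$.

A *policy* $\pi$ from $x$ assigns an available control to each finite history of controls and outcomes starting at $x$. This includes the stationary and time-dependent policies of [5]. Its cost is

$$J_\pi(x)\doteq\sum_{t\ge0}\alpha^tE_\pi\,g(x_t,u_t).\tag{3}$$

Here $E_\pi$ is the finite sum over the first $t$ outcomes, weighted by the products of their probabilities. By (G4), every bounded $f$ satisfies

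$$\|\alpha^tE_\pi f(x_t,u_t)\|\le\gamma^t\|f\|.\tag{4}$$

So (3) converges, uniformly in $\pi$, to a power series of norm at most $\|g\|/(1-\gamma)$.

The DP operator $T$ is defined by

$$Q_J(x,u)\doteq g(x,u)+\alpha\sum_oP_{x,u}(o)J(x_u^o),\qquad(TJ)(x)\doteq\min_{u\in U(x)}Q_J(x,u).$$

The Bellman equation is $J=TJ$. A stationary policy is *greedy* for $J$ if it attains this minimum at every state.

**Theorem 3** *In a qualitative process, the minimum $J^*(x)\doteq\min_\pi J_\pi(x)$ over all policies exists. The function $J^*$ is the unique bounded solution of the Bellman equation, and every policy greedy for $J^*$ has cost $J^*$.*

*Proof: Existence.* The policies from $x$ form a product of finite sets, one for each history, and hence a compact space. Each partial sum of (3) depends on finitely many coordinates, so the uniform limit $\pi\mapsto J_\pi(x)$ is continuous. By Lemma 1(a), its image has a least element $J^*(x)$. This has norm at most $\|g\|/(1-\gamma)$.

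If $\pi$ starts with $u$ and continues with $\pi^o$ after outcome $o$, then

$$J_\pi(x)=g(x,u)+\alpha\sum_oP_{x,u}(o)\,J_{\pi^o}(x_u^o).\tag{5}$$

The continuations can be chosen independently, and their weights are non-negative. So the least cost of a policy starting with $u$ is $Q_{J^*}(x,u)$. Minimizing over $u$ gives $J^*=TJ^*$.

*Uniqueness and optimality.* Let $J$ be any bounded solution, and put $\Delta(x,u)\doteq Q_J(x,u)-J(x)\ge0$. For every policy $\pi$,

$$\sum_{t\ge0}\alpha^tE_\pi\,\Delta(x_t,u_t)=J_\pi(x)-J(x).\tag{6}$$

Indeed, over the first $N$ stages the terms containing $J$ telescope to $\alpha^NE_\pi J(x_N)-J(x)$, which tends to $-J(x)$ by (4).

If $\mu$ is greedy for $J$, then every term on the left of (6) vanishes for $\pi=\mu$, so $J=J_\mu$. In particular, the values of $J$ and $\Delta$ are power series. Lemma 1(b) now applies to (6) and gives $J\le J_\pi$ for every $\pi$. Hence $J=J_\mu=J^*$. □

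A qualitative MDP (QMDP) in the sense of [5] has a finite state set $S$, finite nonempty control sets $U(i)$, qualitative transition probabilities $P_{i,u}$ on $S$, and costs $g(i,u)$. By Lemma 2, this includes order-of-magnitude specifications, in which each $P_{i,u}$ is the embedding of a ranking.

**Corollary 4** *For a QMDP with costs in $\mathcal Q$ and $\alpha<1$, the conclusions of Theorem 3 hold for all large $\rho$.*

*Proof:* Multiplying all costs by a power of $\varepsilon$ multiplies policy costs and Bellman solutions by the same positive factor. So we may assume that the costs are power series. Take $X=O=S$ and $i_u^j=j$. There are finitely many pairs $(i,u)$, so (G3) holds for large $\rho$, and so does (G4) by (1). □

### 4.1 The Contraction Property

**Example 1:** Let $\alpha=1/2$ and $S=\{1,2\}$, with controls $a$ and $b$. State 2 is absorbing and has cost $0$ under both controls. At state 1, control $a$ costs $1+\varepsilon$ and stays there, while $b$ costs $2$ and moves to state 2. If $J(2)=0$, then $(TJ)(2)=0$ and

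$$(TJ)(1)=\min\{1+\varepsilon+\tfrac12J(1),\ 2\}.$$

Thus $J^*=(2,0)$. Value Iteration from $J_0=0$ gives

$$J_n(1)=(2-2^{1-n})(1+\varepsilon),$$

because the first entry of the minimum always has constant term below $2$. For every $\rho$, the iterates therefore converge to $H=(2+2\varepsilon,0)\ne J^*$. At every iteration, the greedy control is the suboptimal $a$.

Moreover, $TJ_n=J_{n+1}\to H$, whereas $TH=J^*$. So $T$ is discontinuous at $H$, and it is not a contraction for any $\rho$. □

The faulty step in [5] is the first inequality in the estimate of $\|TJ-TH\|$. It bounds the norm of a difference of minima by the norm of a difference at one control, which requires (R1). The contraction property does hold for the series-valued distance given by $|s|\doteq\max\{s,-s\}$.

**Theorem 5** *If $c$ is a series and $|J(x)-H(x)|\le c$ for all $x$, then $|(TJ)(x)-(TH)(x)|\le\alpha c$ for all $x$.*

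*Proof:* The probabilities are non-negative and sum to $1$, so $Q_J\le Q_H+\alpha c$. Minimize over controls, and then exchange $J$ and $H$. □

For a QMDP, the choice $c=\max_i|J(i)-J^*(i)|$ shows that $J^*$ is the only solution even among formal series. Theorem 5 does not force Value Iteration to converge to $J^*$, since $\alpha^n>\varepsilon$ for all $n$ when $\alpha>0$.

## 5 Qualitative POMDPs

An order-of-magnitude QPOMDP has finite sets of states $S$, controls $U(i)$ and observations $O$. It has transition rankings $\psi_{j,u}$ on $S$, observation rankings $\vartheta_{i,u}$ on $O$, and costs $g(i,u)$. A belief is a ranking $\kappa$ on $S$, and it is updated by

$$\begin{aligned}
\kappa_u(i)&\doteq\min_j\,[\kappa(j)+\psi_{j,u}(i)],\\
\kappa^u(o)&\doteq\min_i\,[\kappa_u(i)+\vartheta_{i,u}(o)],\\
\kappa_u^o(i)&\doteq\kappa_u(i)+\vartheta_{i,u}(o)-\kappa^u(o).
\end{aligned}\tag{7}$$

When $\kappa^u(o)=\infty$, the observation is impossible, and we set $\kappa_u^o\doteq\kappa$. The belief-MDP of [5] has:

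(K1) the beliefs as states, with $U(\kappa)$ the set of controls available at every state of finite rank (assumed nonempty, as the Bellman equation requires),

(K2) a transition to $\kappa_u^o$ with probability $P_{\kappa,u}(o)\doteq\zeta_{\kappa^u}(o)$, and

(K3) costs $g(\kappa,u)\doteq\sum_ig(i,u)\zeta_\kappa(i)$.

**Corollary 6** *For this belief-MDP, with $g(i,u)\in\mathcal Q$ and $\alpha<1$, the conclusions of Theorem 3 hold for all large $\rho$.*

*Proof:* Rescale the costs as in Corollary 4. The bound in Lemma 2 does not depend on the ranking. For large $\rho$, it gives (G3) with $\Omega=S$ and (G4) with $\Omega=O$. □

Example 1 is also a QPOMDP, with ranks $0$ and $\infty$ and a single observation. The two beliefs that are certain of the state are closed under (7), and $T$ acts on them as in the example. So assertions (a) and (c) fail for this model too.

## 6 Computational Issues

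Value Iteration fails in Example 1 because a vanishing error in the constant term always outweighs a true difference in the next term. The remedy is to compare controls at a small real value of $\varepsilon$ that decreases slowly.

Consider either model, with costs rescaled as above and $\rho$ satisfying (G3) and (G4). Write $s|_\delta$ for the value of $s$ at $\varepsilon=\delta$. Put $\delta_n\doteq1/(\rho+n)$ and iterate

$$\mu_n(x)\in\operatorname*{argmin}_{u\in U(x)}\ Q_{J_n}(x,u)|_{\delta_n},\qquad J_{n+1}(x)\doteq Q_{J_n}(x,\mu_n(x)).\tag{8}$$

The iterates are still series, and only the comparison has changed. We need one fact about the gaps $\Delta^*(x,u)\doteq Q_{J^*}(x,u)-J^*(x)\ge0$.

**Lemma 7** *In both models, each coefficient of $\Delta^*(x,u)$ takes finitely many values as $(x,u)$ varies.*

*Proof:* Only QPOMDPs need an argument. Write $\kappa\sim_k\lambda$ if the two rankings are finite at the same points and $\min(\kappa,k)=\min(\lambda,k)$. There are finitely many classes. If $\kappa\sim_k\lambda$, then $U(\kappa)=U(\lambda)$, and (2) and (7) give

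$$\zeta_\kappa\equiv\zeta_\lambda\pmod{\varepsilon^k},\qquad\kappa^u\sim_k\lambda^u,\qquad\kappa_u^o\sim_{k-r}\lambda_u^o,$$

where $r\doteq\min\{\kappa^u(o),k\}$. In particular, the same policies are available from $\kappa$ and from $\lambda$.

The $N$-stage costs of a policy from $\kappa$ and from $\lambda$ agree modulo $\varepsilon^k$. To see this, use induction on $N$, for all $k$ at once, in the $N$-stage form of (5). The first-stage costs agree modulo $\varepsilon^k$. The two probabilities of $o$ agree modulo $\varepsilon^k$ and are divisible by $\varepsilon^r$, while the two continuation costs agree modulo $\varepsilon^{k-r}$.

Letting $N\to\infty$ gives $J_\pi(\kappa)\equiv J_\pi(\lambda)\pmod{\varepsilon^k}$. Truncation preserves $\le$, so it commutes with minima. Minimizing over all policies, and over those starting with $u$, shows that $\Delta^*(\kappa,u)$ modulo $\varepsilon^k$ depends only on $u$ and the class of $\kappa$. □

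**Theorem 8** *In both models, let $J_0$ be any bounded function whose values are power series. Then the iteration (8) satisfies $\|J_n-J^*\|_\sigma\to0$ for every $\sigma>\rho$. For a QMDP, $\mu_n$ is optimal for all large $n$, and $\|J_n-J^*\|_\rho=O(\gamma^n)$.*

*Proof:* Let $\mu^*$ be greedy for $J^*$. Put $D_n\doteq J_n-J^*$ and

$$F_n(x,u)\doteq Q_{J_n}(x,u)-J^*(x)=\Delta^*(x,u)+\alpha\sum_oP_{x,u}(o)D_n(x_u^o).\tag{9}$$

Then $\mu_n(x)$ minimizes $F_n(x,u)|_{\delta_n}$, and $D_{n+1}(x)=F_n(x,\mu_n(x))$. Since $\|J_{n+1}\|\le\|g\|+\gamma\|J_n\|$, all the $D_n$ and $F_n$ have norm at most some $B$. All estimates below are uniform in $x$.

We prove by induction on $k$ that

$$\text{for all large }n\text{ and all }x,\qquad\Delta^*(x,\mu_n(x))\equiv0\pmod{\varepsilon^k}.\tag{10}$$

The case $k=0$ is trivial. Assume (10) for $k$, and let $u$ be $\mu_n(x)$ or $\mu^*(x)$. By (9) and (G4), the part of $D_n$ of degree below $k$ eventually shrinks in norm by a factor $\gamma$ at each step. That part is therefore $O(\gamma^n)$, and so is the corresponding part of $F_n(x,u)$. With $e_n\doteq\sup_x|[D_n(x)]_k|$, we obtain

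$$\big|[F_n(x,u)]_k-[\Delta^*(x,u)]_k\big|\le\alpha e_n+o(1),$$

$$\delta_n^{-k}\,F_n(x,u)|_{\delta_n}=[F_n(x,u)]_k+o(1).$$

The first estimate holds because the constant terms of $P_{x,u}$ form a probability distribution. In the second, degrees below $k$ contribute $O(\gamma^n\delta_n^{-k})$, and degrees above $k$ contribute at most $B\rho^{k+1}\delta_n$.

Let $d_n(x)\doteq[\Delta^*(x,\mu_n(x))]_k$, which is non-negative for large $n$ by (10). Comparing $\mu_n(x)$ with $\mu^*(x)$, whose gap is zero, gives

$$d_n(x)-\alpha e_n-o(1)\ \le\ [D_{n+1}(x)]_k\ \le\ [F_n(x,\mu^*(x))]_k+o(1)\ \le\ \alpha e_n+o(1).$$

Hence $e_{n+1}\le\alpha e_n+o(1)$, so $e_n\to0$. The same inequalities then give $d_n\to0$ uniformly. By Lemma 7, $d_n$ is identically zero for large $n$, which is (10) for $k+1$.

We have also shown that every coefficient of $D_n$ tends to zero uniformly. The terms of degree at least $k$ contribute at most $B(\rho/\sigma)^k$ to $\|D_n\|_\sigma$. Since $k$ is arbitrary, $\|D_n\|_\sigma\to0$.

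For a QMDP, take $k$ larger than the orders of the finitely many nonzero gaps. By (10), $\mu_n$ is eventually greedy for $J^*$, and hence optimal. From then on, (9) gives $\|D_{n+1}\|\le\gamma\|D_n\|$. □

In Example 1, with $\rho=1$ and $J_0=0$, the iteration (8) reaches $J^*$ within two steps. For QPOMDPs we claim no rate of convergence.

## 7 Discussion

The models, the norms, the embedding and condition (G4) come from Bonet and Pearl [5]. We know of no earlier correction of their theorem. The obstacle behind Example 1 is known in multi-criteria learning, where Gábor, Kalmár and Szepesvári [9] pointed out that pointwise convergence and the order topology are in general incompatible.

Finite models can also be approached by linear programming or policy improvement over an ordered field, following Jeroslow [11]; see [10, 1]. Termination there rests on finiteness, which fails for the belief-MDP. Shakerinava, Ravanbakhsh and Oberman [12] obtain optimal stationary policies for finite MDPs with finitely many lexicographic criteria. For infinite state spaces, the closest work is that of Dekker and Hordijk [6, 7] on Blackwell optimality. It uses lexicographically ordered Laurent series and a positivity property akin to Lemma 1(b).

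The customary route to a lexicographic optimality equation solves one real Bellman equation per coefficient, over shrinking sets of controls. Here that would require infinitely many applications of the fixed-point theorem, each with costs modified by the earlier solutions. One would then still have to prove that the resulting series is bounded and optimal. In our proof, the only induction on coefficients is Lemma 1(a), which does not involve the dynamics. The single identity (6) then gives both uniqueness and optimality.

The individual tools are classical. Compactness of the policy space and telescoping are standard in dynamic programming. So is lexicographic minimization over nested sets; see [15] for an instance with finitely many criteria. Theorem 5 is Blackwell's argument [4] read in an ordered field. The comparison in (8) is in the spirit of Blackwell optimality [3]. Related iterations for finitely many nested criteria appear in Federgruen and Schweitzer [8] and, with tolerances in the comparisons, in Skalse et al. [13].

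In summary, existence, uniqueness and optimality for qualitative MDPs and POMDPs follow from compactness and one telescoping sum, and optimality holds against all policies. The norm contraction and the convergence of unmodified Value Iteration to $J^*$ are false in general, and Theorems 5 and 8 replace them.
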